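# Bayesian Neural Networks Can Be Forced to Encode Complex and Perturbation-Sensitive Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational Bayesian neural networks (BNNs) are thought to encode simpler interactive concepts than standard deep neural networks (DNNs). We ask which concepts the minimizer of the BNN's training objective encodes when the task contains only first-order concepts. For a label that depends on $m$ binary features of a high-dimensional input, we determine asymptotically the first layer of every near-minimizer, in ReLU networks with at least two hidden layers. Only one neuron carries signal, and for a generic label its weights are proportional to $\pm1,\pm2,\dots,\pm2^{m-1}$. The BNN thus stores the features as the digits of one number, and masking a feature sets off carries. We compute the resulting interactions in closed form. On a generic additive task they reach order at least $m-1$, and can be as strong as the true first-order concepts. An input perturbation of size $2^{2-m}$ changes the prediction as much as flipping a feature does. A standard DNN trained on the same data with weight decay has neither property.

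## 1. Introduction

A mean-field variational BNN (Blundell et al., 2015) learns an independent Gaussian distribution for each weight. Ren et al. (2023) studied how this affects the concepts that the network encodes, and concluded that BNNs are less likely than standard DNNs to encode complex ones. They replaced weight uncertainty by input perturbations, found that complex concepts are sensitive to such perturbations, and showed that a linear regression assigns small coefficients to sensitive concepts.

That argument holds the perturbation fixed. In a BNN, however, the variances are learned, and the Kullback–Leibler (KL) term charges for reducing them. This paper therefore returns to the training objective. *If a task needs only first-order concepts, can minimizing this objective make a BNN encode complex concepts that a standard DNN does not?*

**Interactive concepts.** An interactive concept is an AND relationship among a set $S$ of input variables. It contributes an effect $I(S)$ to the output when no variable in $S$ is masked. Its complexity, or *order*, is $|S|$. An additive function has no concept of order greater than one.

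**The training objective can force complex concepts.** We consider labels that depend on $m$ binary features, accompanied by many irrelevant background variables. The answer to the question is yes for almost every additive label. The proof has three steps.

First, we prove that a trained BNN passes all its information through one first-layer neuron. The KL cost of a neuron is logarithmic in its signal-to-noise ratio, so one very precise neuron is cheaper than several moderately precise ones.

Second, we prove that this neuron solves a finite-dimensional coding problem. For a generic label, the only solution is the binary expansion.

Third, we prove that the BNN reads a masked sample as a different, unmasked sample with the same binary value. The carries that relate the two samples involve many variables, and they appear as high-order concepts.

**Scope of the result.** The theorems are asymptotic, and they concern global near-minimizers in regression with discrete features. They show that weight uncertainty does not in general favor simple concepts. They do not describe what a particular optimizer finds, and they do not dispute the measurements of Ren et al. (2023). Earlier work is discussed in Appendices A and B.

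## 2. Trained BNNs encode complex and perturbation-sensitive concepts

Fix $m\ge2$ and a nonconstant function $h:\{\pm1\}^m\to\mathbb R$. An input $x=(s,u)$ consists of features $s=(s_0,\dots,s_{m-1})\in\{\pm1\}^m$ and a background $u\in\{\pm1\}^D$. The training set has $N$ independent uniform inputs $x^{(t)}=(s^{(t)},u^{(t)})$, with labels $y^{(t)}=h(s^{(t)})$.

The network $f_\theta$ is a fully connected ReLU network with biases and a fixed number $L\ge3$ of linear layers. Its second hidden layer has at least $2^{m+1}$ neurons. The BNN is a Gaussian distribution $q$ over $\theta$ with diagonal covariance, and its training objective is

$$
\mathcal L(q)=\frac12\sum_{t=1}^N\mathbb E_q\big(f_\theta(x^{(t)})-y^{(t)}\big)^2+\mathrm{KL}\big(q\,\|\,\mathcal N(0,I)\big).\tag{1}
$$

Let $P$ be the number of parameters above the first layer. We let $D\to\infty$ with

$$
\alpha:=N/D\to\infty,\qquad P\log N=o(D),\tag{2}
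$$

and write $r=\sqrt{2\log\alpha}$. For example, (2) holds for fixed hidden widths and $N=D^2$.

We call $q$ a **trained BNN** if $\mathcal L(q)\le\inf\mathcal L+o(D)$. This includes every global minimizer. All limits hold in probability over the training set (Appendix C.1).

### 2.1. Preliminaries: interactions between features

The output of a BNN is $v(x)=\mathbb E_qf_\theta(x)$, and that of a standard DNN is $v(x)=f_\theta(x)$. For $T\subseteq\{0,\dots,m-1\}$, the masked sample $x_T$ sets each feature outside $T$ to its mean value $0$. This is the masking rule of Ren et al. (2023) with step $\tau=1$. We leave the background unchanged.

The effect of a concept is the Harsanyi dividend (Harsanyi, 1963), and the strength of order $k$ is its average magnitude:

$$
I(S|x)=\sum_{T\subseteq S}(-1)^{|S|-|T|}v(x_T),\qquad I^{(k)}=\mathbb E_x\,\mathbb E_{|S|=k}\,|I(S|x)|.\tag{3}
$$

Here $x$ is a fresh uniform input.

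### 2.2. The first layer collapses to one neuron

Let $\mu_j\in\mathbb R^{1+m+D}$ collect the means of the bias and incoming weights of the $j$-th first-layer neuron. Let $\rho_j^2$ be the sum of their variances, and set

$$
a_j=\mu_j/\rho_j,\qquad\lambda_j=\|a_j\|^2.
$$

On every unmasked input, the pre-activation has the law $\rho_j\,\mathcal N(a_j\cdot(1,x),1)$. Thus $\lambda_j$ is the signal-to-noise ratio of the neuron. Let $\delta_j$ be the share of $\rho_j^2$ that comes from the bias and the $m$ feature weights.

**Lemma 2.1** (Proof in Appendix C.2). *The contribution of neuron $j$ to the KL term is at least*

$$
\frac D2\log\frac{1+\lambda_j}{1-\delta_j}-\frac{m+1}2\big(1+\log(D+m+1)\big).
$$

An error probability of order $1/\alpha$ requires a signal-to-noise ratio of order $r^2$. Giving each feature its own neuron then costs about $mD\log r$, whereas one shared neuron costs about $D\log r$. The next definition describes what a shared neuron must do.

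**Codes.** Let $z(s)=b+w\cdot s$. We call $(b,w)\in\mathbb R\times\mathbb R^m$ a *code for $h$* if

$$
h(s)\ne h(s')\quad\Longrightarrow\quad|z(s)-z(s')|\ge2\ \text{ and }\ \max\{z(s),z(s')\}\ge1.\tag{4}
$$

The first condition separates different labels, and the second prevents the ReLU from merging them. Let $\mathcal E$ be the minimum of $b^2+\|w\|^2$ over all codes, and call the minimizers *optimal codes*. The codes form a nonempty closed set that excludes the origin, so the minimum is attained and positive.

**Theorem 2.2** (Proof in Appendix C.3). *We have*

$$
\inf\mathcal L=\frac D2\log(\mathcal Er^2)+o(D).
$$

*In any trained BNN, number the neurons so that $\lambda_1$ is largest. There is an optimal code $(b^*,w^*)$, possibly depending on $D$ and $q$, such that*

$$
\big\|a_1/r-(b^*,w^*,0)\big\|\to0,\qquad\sum_{j\ge2}\lambda_j\to0,\qquad\sum_j\delta_j\to0.\tag{5}
$$

Theorem 2.2 holds for every nonconstant label, even when the first layer has far more neurons than there are features.

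### 2.3. The surviving neuron writes the features in binary

**Theorem 2.3** (Proof in Appendix C.4). *If $h$ is injective, then up to the order and signs of the entries of $w^*$, the only optimal code is*

$$
w^*=(1,2,4,\dots,2^{m-1}),\qquad b^*=2^m-2.
$$

*In particular, $\mathcal E=(4^m-1)/3+(2^m-2)^2$.*

Almost every additive function is injective on $\{\pm1\}^m$. Hence features of nearly equal importance receive weights that differ by exponentially large factors.

The objective (1) never evaluates the network on masked or perturbed samples. Nevertheless, it determines the output on many of them, because their noisy first-layer activations resemble those of training samples.

**Theorem 2.4** (Proof in Appendix C.5). *Consider a trained BNN for any nonconstant $h$, with $w^*$ as in (5). For all but an $o(1)$ fraction of backgrounds $u$, the following holds. Whenever $\xi\in[-2,2]^m$ and $s\in\{\pm1\}^m$ satisfy $|w^*\cdot(\xi-s)|\le1/2$,*

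$$
\mathbb E_q\big|f_\theta(\xi,u)-h(s)\big|\le\alpha^{-1/4+o(1)}.
$$

The case $\xi=s$ shows that the BNN predicts correctly on fresh samples. For $\xi\ne s$, the BNN mistakes $\xi$ for $s$. The bound applies to sampled networks, so it also covers a Monte Carlo estimate of $v$.

### 2.4. Carries are complex and perturbation-sensitive concepts

Now let $m\ge3$, and let the label be injective and additive:

$$
h(s)=\bar y+\sum_ic_is_i,\qquad\gamma:=\min_{i\ne j}\big||c_i|-2|c_j|\big|.\tag{6}
$$

Almost every $c$ has $\gamma>0$. For example, $c_i=1+2^{i-m}/10$ gives an injective label with all coefficients in $[1,1.05]$ and $\gamma>0.9$.

Given a trained BNN, we reorder the features and change their signs so that $w_i^*=2^i$, and transform $c$ accordingly. Theorem 2.4 then determines the output on every masked sample that keeps feature $0$. The table shows the case $m=3$, $s=(1,-1,1)$.

| Masked features | Input $\xi$ | $w^*\cdot\xi$ | The BNN reads |
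|---|---|---|---|
| none | $(1,-1,1)$ | $3$ | $(1,-1,1)$ |
| $1$ | $(1,0,1)$ | $5$ | $(-1,1,1)$ |
| $2$ | $(1,-1,0)$ | $-1$ | $(1,1,-1)$ |
| $1,2$ | $(1,0,0)$ | $1$ | $(-1,-1,1)$ |

The alternating sum of the four outputs tends to $2c_2-4c_1$, although the label has no interaction.

For $S\subseteq\{1,\dots,m-1\}$, define $I^\circ(S|x)=I(S|x)+I(S\cup\{0\}|x)$. This is the effect of $S$ when feature $0$ is left unmasked.

**Theorem 2.5** (Proof in Appendix C.6). *For every trained BNN, every $s$, and all but an $o(1)$ fraction of backgrounds $u$, the following hold at $x=(s,u)$.*

*(i) For every $S\subseteq\{1,\dots,m-1\}$ with $|S|\ge2$,*

$$
I^\circ(S|x)=(-1)^{|S|}\,(s_0-s_{\min S})\sum_{j=\max S}^{m-1}(c_j-2c_{j-1})+o(1).\tag{7}
$$

*(ii) Adding $-2^{2-m}s_0$ to feature $m-1$ changes the output by $-2c_0s_0+o(1)$.*

*Moreover, for every $2\le k\le m-1$,*

$$
\max\{I^{(k)},I^{(k+1)}\}\ge\gamma\,\frac{k(k+1)(m-k)}{m^3-m}-o(1).\tag{8}
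$$

**Conclusions.** The magnitude in (7) depends only on the two endpoints of $S$, so adding variables between them does not weaken a concept. On asymptotically half of all inputs, some concept of order $m-1$ or $m$ has magnitude at least $\gamma-o(1)$. For large $m$ and $k\approx2m/3$, the bound (8) on the *average* strength is about $4\gamma/27$.

## 3. Comparison with standard DNNs

We train a standard DNN with the same architecture and data by minimizing

$$
\frac12\sum_t\big(f_\theta(x^{(t)})-y^{(t)}\big)^2+\frac12R(\theta)
$$

to within $o(1)$. We consider two baselines.

1. $R$ is the sum of the squared weights, with no penalty on biases. This is ordinary weight decay.
2. $R=\|\theta\|^2$. This is the maximum a posteriori estimate under exactly the prior and likelihood of the BNN.

**Theorem 3.1** (Proof in Appendix C.7). *Let $h$ be as in (6), extended linearly to $\mathbb R^m$. For the second baseline, assume that $\bar y$ exceeds a constant depending only on $m$, $\|c\|$ and $L$. Then the trained DNN is $(\|c\|+o(1))$-Lipschitz, and*

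$$
\mathbb E_u\sup_{\xi\in[-1,1]^m}|f_\theta(\xi,u)-h(\xi)|\to0.
$$

*In particular, $I^{(k)}\to0$ for every $k\ge2$.*

The results for BNNs hold for every $\bar y$. On the example following (6), the limiting networks therefore compare as follows.

| | Standard DNN | BNN |
|---|---|---|
| Prediction on fresh samples | correct | correct |
| Highest order with an effect above $0.9$ | $1$ | at least $m-1$ |
| Output change under the perturbation in Theorem 2.5 | at most $1.05\cdot2^{2-m}$ | at least $2$ |

## 4. Conclusion and discussion

On generic additive tasks with binary features, every trained BNN in the regime (2) encodes complex and perturbation-sensitive concepts, while a standard DNN with weight decay does not. The cause is the KL term, which is absent from the regression model of Ren et al. (2023). Its leading cost counts informative first-layer neurons. The BNN reduces this cost by packing independent features into one neuron, and the packing makes them interact.

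We give no convergence rates and report no experiments. A comparison of two candidate solutions suggests that packing pays off at moderate precision. In units of $D/2$, separate neurons cost $m\log(1+r^2)$ and the binary code costs $\log(1+\mathcal Er^2)$. The latter is smaller for all $m\ge2$ once $r^2>7$, that is, once $N/D\ge34$. This comparison does not identify the optimum at finite size. Whether gradient descent finds the binary code remains open.

## A. Discussion on literature in the optimum of variational BNNs

Trippe and Turner (2018) observed that variational BNNs prune hidden units, and attributed this to the KL cost of the incoming weights. Dai et al. (2018) obtained a penalty $\sum_j\log(1+\lambda_j)$ in an information bottleneck model. They argued that its concavity concentrates information in a few neurons, and proved a sparsity bound when the loss is replaced by a quadratic upper bound. These papers contain the intuition behind our first step. Theorem 2.2 treats the actual objective of a deep nonlinear network, and identifies both the number of surviving neurons and their weights.

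The explicit descriptions of the variational optimum that we know concern linear models (Nakajima et al., 2013; Zhang and Randrianarisoa, 2026) or infinite width (Coker et al., 2022). Our result allows fixed widths, and the network learns the task. Foong et al. (2020) studied which predictive moments the mean-field family can express. For the exact posterior, arXiv:2612.35680 predicts that finitely many hidden units condense onto the relevant directions.

## B. Discussion on literature in interactions, superposition, and robustness

Ren et al. (2024) developed the regression model further, relating the order of learned interactions to a prescribed noise level. Carbone et al. (2020) gave conditions under which BNNs resist gradient-based attacks, and Feng et al. (2024) showed experimentally that BNNs can be attacked. Theorems 2.5 and 3.1 give a task on which the optimal BNN is exponentially more sensitive, in $m$, than the optimal DNN.

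Storing several features in one direction is a form of superposition, which Elhage et al. (2022) linked to adversarial vulnerability. Lecomte et al. (2024) showed that shared neurons can arise from initialization even when width is ample. Here the sharing is forced at every global optimum. Jacot (2023) found a related low-rank bias of weight decay as depth grows.

Two further ingredients are classical. Packing bits into one real number is used in constructions of expressive networks (Bartlett et al., 1998). The proof of Theorem 2.3 adapts the Erdős–Moser second-moment argument for distinct subset sums (see Guy, 1982) to the ReLU constraint.

## C. Proofs of theorems

### C.1. Regularity of the training set

Let $\mathcal T_s=\{t:s^{(t)}=s\}$. With probability tending to one, the following hold for every $s$, with a deterministic error $o(1)$.

- **(R1)** $|\mathcal T_s|/N=2^{-m}+o(1)$.
- **(R2)** The average of $(1,u^{(t)})(1,u^{(t)})^\top$ over $\mathcal T_s$ is $I+o(1)$ in operator norm.
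- **(R3)** Uniformly over $e\in\mathbb R^D$ and intervals $J$, the fraction of $t\in\mathcal T_s$ with $e\cdot u^{(t)}\in J$ is $\Pr(e\cdot u\in J)+o(1)$.

(R1) is the law of large numbers. The others follow from $N/D\to\infty$, Markov's inequality, and two standard bounds for $M$ independent samples (Vershynin, 2018, Theorems 4.7.1 and 8.3.23).

First, for uniform vectors in $\{\pm1\}^p$ and $M\ge p$, the empirical second moment has expected operator-norm error $O(\sqrt{p/M})$. This applies to $(1,u)$ after multiplication by an independent random sign. Second, over a class of sets of VC dimension $V$, the expected maximal error of the empirical frequencies is $O(\sqrt{V/M})$. Half-spaces have $V=D+1$, and a slab is a difference of two nested half-spaces.

We argue deterministically along any sequence of training sets satisfying (R1)–(R3). Write $\tilde x=(1,s,u)$. By (R1) and (R2),

$$
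\frac1N\sum_t\tilde x^{(t)}\tilde x^{(t)\top}=I+o(1)\quad\text{in operator norm}.\tag{9}
$$

### C.2. Proof of Lemma 2.1

Drop the index $j$ and put $k=m+1$. The contribution of the neuron is

$$
\tfrac12\Big[\rho^2(1+\lambda)-(D+k)-\sum_i\log\sigma_i^2\Big].
$$

By concavity, the $D$ background variances satisfy $\sum\log\sigma_i^2\le D\log((1-\delta)\rho^2/D)$. Each of the other $k$ variances is at most $\rho^2$. The resulting lower bound is smallest at $\rho^2=(D+k)/(1+\lambda)$, where it equals

$$
\tfrac12\big[(D+k)\log(1+\lambda)-D\log(1-\delta)-k\log(D+k)-D\log(1+k/D)\big].
$$

Since $D\log(1+k/D)\le k$, the lemma follows. ∎

### C.3. Proof of Theorem 2.2

**Step 1. We construct a BNN that attains the stated value.**

Fix an optimal code $(b,w)$ and $\eta\in(0,1)$. For each $s$, take the image of $[z(s)-1+\eta,\ z(s)+1-\eta]$ under the ReLU. By (4), images with different labels are at distance at least $\eta$.

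Define $g$ to equal $h(s)$ on the image for $s$, to be linear across the gaps, and to be constant beyond the outermost images. It has fewer than $2^{m+1}$ breakpoints, so it is an affine combination of the available second-layer neurons. Any later hidden layer can pass on $g+\max|h|\ge0$ through one neuron.

Put $\lambda=\mathcal Er^2/(1-\eta)^2$. Give all parameters of the first neuron the variance $1/(1+\lambda)$, and choose their means so that $a_1=\frac r{1-\eta}(b,w,0)$. Its KL cost is exactly $\frac12(D+m+1)\log(1+\lambda)$. Leave the other first-layer neurons at the prior.

Choose the means $\bar\theta$ of the upper layers to ignore those other neurons, multiply the first activation by $(1-\eta)/(r\rho_1)$, and apply $g$. Then $\|\bar\theta\|=O_\eta(1)$. With the upper layers at their means, the output is

$$
\bar f=g\big(\mathrm{ReLU}(z(s)+(1-\eta)Z/r)\big),\qquad Z\sim\mathcal N(0,1).
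$$

It is bounded, and it equals $h(s)$ unless $|Z|>r$. This event has probability at most $1/(\alpha r)$, so the total squared error is $O(D/r)=o(D)$.

Give every upper parameter the variance $N^{-6}$. The upper layers then have KL cost $O_\eta(P\log N)=o(D)$. If $\epsilon$ is their noise vector and $H$ is the vector of first-layer activations, induction over the layers gives

$$
|f_\theta-\bar f|\le L\|\epsilon\|\,(1+\|\bar\theta\|+\|\epsilon\|)^L(1+\|H\|).
$$

Here $\epsilon$ and $H$ are independent, and $\mathbb E\|H\|^2=O(PD)$. Hence $\mathbb E(f_\theta-\bar f)^2=O_\eta(P^2DN^{-6})=O_\eta(N^{-3})$. Letting $D\to\infty$ and then $\eta\to0$ proves

$$
\inf\mathcal L\le\tfrac D2\log(\mathcal Er^2)+o(D).\tag{10}
$$

**Step 2. A trained BNN separates samples with different labels.**

Let $q$ be trained. The first layer has at most $P$ neurons, so the error terms in Lemma 2.1 sum to $o(D)$. Thus (10) gives

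$$
\prod_j\frac{1+\lambda_j}{1-\delta_j}\le(\mathcal E+o(1))\,r^2.\tag{11}
$$

Let $\ell_t=\mathbb E_q(f_\theta(x^{(t)})-y^{(t)})^2$, and call sample $t$ *accurate* if $\ell_t\le r/\alpha$. By (10), $\sum_t\ell_t=O(D\log r)$. So all but $O(N\log r/r)=o(N)$ samples are accurate.

Let $A$ have rows $a_j$, and put $\zeta^{(t)}=A\tilde x^{(t)}$. The output on sample $t$ is a randomized function of $\mathrm{ReLU}(\zeta^{(t)}+Z)$, where $Z\sim\mathcal N(0,I)$. This randomized function does not depend on $t$, because the $\rho_j$ do not and the upper layers are independent of the first.

Define the *overlap* of two laws as the integral of the minimum of their densities. Applying the same randomized map to both laws cannot decrease it. The overlap of product laws is at least the product of the overlaps.

Let $t,t'$ be accurate samples with different labels, and abbreviate $\zeta=\zeta^{(t)}$ and $\zeta'=\zeta^{(t')}$. Let $\Delta$ be the smallest gap between distinct values of $h$. Apply Markov's inequality to the test $|f_\theta-y^{(t)}|<\Delta/2$. It shows that the two output laws, and hence the two activation laws, have overlap at most

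$$
8r/(\alpha\Delta^2)=e^{-(1-o(1))r^2/2}.
$$

On the other hand, the activation laws have overlap at least each of

$$
2\Phi\big(-\tfrac12\|\zeta-\zeta'\|\big)\qquad\text{and}\qquad\Phi\big(-\max\{\zeta_1,\zeta_1'\}\big)\cdot2\Phi\big(-\tfrac12\|\zeta_{-1}-\zeta'_{-1}\|\big).
$$

Here $\Phi$ is the standard normal distribution function, and the subscript $-1$ deletes the first coordinate. The first bound is the overlap before the ReLU. The second uses the common atom at zero in the first coordinate. Since $\log\Phi(-a)\sim-a^2/2$ as $a\to\infty$, uniformly over such pairs,

$$
\|\zeta-\zeta'\|\ge(2-o(1))r,\tag{12}
$$

$$
\max\{\zeta_1,\zeta'_1\}\ge(1-o(1))r\quad\text{if }\|\zeta_{-1}-\zeta'_{-1}\|\le2\sqrt r.\tag{13}
$$

**Step 3. One neuron dominates.**

Put $\Lambda=\sum_j\lambda_j$, and fix two feature patterns with different labels. By (12), for at least one of them, every accurate sample has $\|\zeta^{(t)}\|\ge r/2$. By (9), the average of $\|\zeta^{(t)}\|^2$ over the training set is $(1+o(1))\Lambda$. Hence $\Lambda\ge2^{-m-3}r^2$ for large $D$.

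If $\lambda_1<\Lambda/3$, the neurons can be split into two groups, each with total ratio at least $\Lambda/3$. The product in (11) is then at least $\Lambda^2/9$, which is impossible as $r\to\infty$. Thus $\lambda_1\ge\Lambda/3$, and (11) gives $\sum_{j\ge2}\lambda_j=O(1)$.

Call a sample *good* if it is accurate and $\|\zeta^{(t)}_{-1}\|^2\le r$. By (9) and Markov's inequality, all but $o(N)$ samples are good.

**Step 4. The dominant neuron is an optimal code.**

Write $a_1=r(b,w,e)$, with $e\in\mathbb R^D$. By (11),

$$
b^2+\|w\|^2+\|e\|^2\le\mathcal E+o(1).\tag{14}
$$

For uniform $u$, the variable $e\cdot u$ is symmetric and has variance at most $\mathcal E+1$. By Chebyshev's inequality, it lies in $[-2\sqrt{\mathcal E+1},0]$ with probability at least $3/8$. So for fixed $\eta>0$, some interval $J\subseteq(-\infty,0]$ of length $\eta$ has probability bounded below independently of $D$.

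By (R1) and (R3), every $\mathcal T_s$ contains a good sample with $e\cdot u^{(t)}\in J$. For this sample, $\zeta_1^{(t)}=r(z(s)+e\cdot u^{(t)})$, where $z(s)=b+w\cdot s$. Applying (12) and (13) to these samples gives, whenever $h(s)\ne h(s')$,

$$
|z(s)-z(s')|\ge2-\eta-o(1),\qquad\max\{z(s),z(s')\}\ge1-o(1).
$$

Since $\eta$ is arbitrary, every limit point of $(b,w)$ is a code. By (14), every limit point is optimal, $\|e\|\to0$, and $\lambda_1=(\mathcal E+o(1))r^2$.

Dividing (11) by $1+\lambda_1$ gives the last two limits in (5). Finally, Lemma 2.1 for the first neuron gives the lower bound that matches (10). ∎

### C.4. Proof of Theorem 2.3

Put $M=2^m$, and sort the values of a code as $z_1<\dots<z_M$. Then $b^2+\|w\|^2=M^{-1}\sum_iz_i^2$. By (4), consecutive values differ by at least $2$, and $z_2=1+t$ for some $t\ge0$.

Since $z_1\le t-1$, we have $z_1^2\ge-2z_1-1\ge1-2t$. For $i\ge2$, we have $z_i\ge2i-3+t$, so $z_i^2\ge(2i-3)^2+2t(2i-3)$. Summing gives

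$$
\sum_{i=1}^Mz_i^2\ge\sum_{i=1}^M(2i-3)^2+2t\big((M-1)^2-1\big).
$$

The stated code has $z_i=2i-3$ for all $i$, so it is optimal. Because $M\ge4$, any optimal code has $t=0$ and these same values.

It follows that $b=M-2$, and that the subset sums of the $|w_i|$ are $0,1,\dots,M-1$, each occurring once. Suppose that the $k<m$ smallest $|w_i|$ are $1,\dots,2^{k-1}$. Their subset sums are $0,\dots,2^k-1$, so the next weight is at least $2^k$. It equals $2^k$, since that sum must occur. Induction identifies $w$, and substitution gives $\mathcal E$. ∎

### C.5. Proof of Theorem 2.4

Let $A'$ be obtained from $A$ by subtracting $r(b^*,w^*,0)$ from its first row. By (5), $\|A'\|_F=o(r)$.

By (R1), (9) and Markov's inequality, each $\mathcal T_s$ contains an accurate sample $t$ with $\|A'\tilde x^{(t)}\|=o(r)$. Markov's inequality also shows that, for all but an $o(1)$ fraction of $u$, we have $\|A'(1,\xi,u)\|=o(r)$ uniformly over $\xi\in[-2,2]^m$. Hence $\zeta'=A(1,\xi,u)$ satisfies

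$$
\|\zeta'-\zeta^{(t)}\|\le r\,|w^*\cdot(\xi-s)|+o(r)\le(\tfrac12+o(1))r.
$$

Divide the $j$-th pre-activation by $\rho_j$. On $x^{(t)}$, the resulting vector has the density $p$ of $\mathcal N(\zeta^{(t)},I)$. On $(\xi,u)$, it has the density $p'$ of $\mathcal N(\zeta',\mathrm{diag}(\nu_j))$, where $|\nu_j-1|\le3\delta_j$. Gaussian integration and $\sum_j\delta_j\to0$ give

$$
\int\frac{p'^2}p=\prod_j\frac{\exp\big((\zeta'_j-\zeta_j^{(t)})^2/(2-\nu_j)\big)}{\sqrt{1-(\nu_j-1)^2}}\le e^{(1/4+o(1))r^2}=\alpha^{1/2+o(1)}.
$$

The upper layers have the same law on both inputs. By the Cauchy–Schwarz inequality,

$$
\mathbb E_q|f_\theta(\xi,u)-h(s)|\le\Big(\ell_t\int\frac{p'^2}p\Big)^{1/2}\le\alpha^{-1/4+o(1)}.\qquad∎
$$

### C.6. Proof of Theorem 2.5

Let $t_i\in\{0,1\}$ indicate that feature $i$ is unmasked, with $t_0=1$, and set $t_m=1$. Define

$$
Q_0=s_0,\qquad Q_j=t_js_j+(1-t_j)Q_{j-1},\qquad s'_j=(2t_{j+1}-1)Q_j.
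$$

All these values lie in $\{\pm1\}$. We have $s'_{m-1}=Q_{m-1}$, and $s'_j=Q_j-2Q_{j+1}+2t_{j+1}s_{j+1}$ for $j<m-1$. Therefore, for any coefficients $c_j$,

$$
\sum_jc_js'_j=c_0s_0+\sum_{j\ge1}2c_{j-1}t_js_j+\sum_{j\ge1}(c_j-2c_{j-1})Q_j.\tag{15}
$$

With the coefficients $2^j$, this reads $\sum_j2^js'_j=\sum_j2^jt_js_j$. By Theorem 2.4, the output on the masked sample is $h(s')+o(1)$. With the actual coefficients, (15) then expresses this output as a multilinear polynomial in $t_1,\dots,t_{m-1}$, up to $o(1)$.

The effect $I^\circ(S|x)$ is the coefficient of $\prod_{i\in S}t_i$. For $|S|\ge2$, only the last sum in (15) contributes. Unrolling the recursion gives

$$
Q_j=s_j+\sum_{p=1}^j(s_{p-1}-s_p)\prod_{i=p}^j(1-t_i).
$$

The coefficient of $\prod_{i\in S}t_i$ in $Q_j$ is zero if $j<\max S$. Otherwise it is

$$
(-1)^{|S|}\sum_{p=1}^{\min S}(s_{p-1}-s_p)=(-1)^{|S|}(s_0-s_{\min S}).
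$$

This proves (i).

The perturbation in (ii) changes $w^*\cdot s$ by $-2s_0$, exactly as flipping $s_0$ does. Theorem 2.4 gives (ii).

For (8), consider the $\binom{m-2}{k-1}$ sets $S\subseteq\{1,\dots,m-1\}$ of size $k$ that contain $m-1$. Since $\mathbb E|s_0-s_{\min S}|=1$, each has $\mathbb E_x|I^\circ(S|x)|\ge\gamma-o(1)$. The triangle inequality gives

$$
(\gamma-o(1))\binom{m-2}{k-1}\le\binom mkI^{(k)}+\binom m{k+1}I^{(k+1)}\le\binom{m+1}{k+1}\max\{I^{(k)},I^{(k+1)}\}.
$$

This is (8). ∎

### C.7. Proof of Theorem 3.1

Let $W_l$ and $b_l$ be the weights and biases of layer $l$. We first show that both baselines satisfy

$$
\frac1N\sum_t\big(f_\theta(x^{(t)})-y^{(t)}\big)^2\to0,\qquad\prod_l\|W_l\|_F\le\|c\|+o(1).\tag{16}
$$

The second bound implies the Lipschitz claim.

**Step 1. The first baseline satisfies (16).**

A network with one neuron per layer computes $h$ exactly, using weights of norm $\|c\|^{1/L}$ and biases that keep the neurons active. So the optimal objective is bounded, and $\sum_l\|W_l\|_F^2\le L\|c\|^{2/L}+o(1)$. The inequality of arithmetic and geometric means gives (16).

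**Step 2. The second baseline satisfies (16).**

A *chain* consists of scalars $\omega_l>0$ and $\beta_l\in\mathbb R$ for $1\le l\le L$, with cost $\sum_l(\omega_l^2+\beta_l^2)$. Put $\bar M_1=\beta_1$ and $\bar M_l=\omega_l\bar M_{l-1}+\beta_l$. Call the chain *feasible* if $\prod_l\omega_l=\|c\|$ and $\bar M_L\ge\bar y$.

A feasible chain of least cost exists. For $\bar y>0$ it has $\bar M_L=\bar y$, since otherwise all $\beta_l$ could be shrunk. For $l\ge2$, feasibility is preserved by scaling $(\omega_{l-1},\beta_{l-1})$ and inversely scaling $\omega_l$. It is also preserved by adding $a$ to $\beta_{l-1}$ and $-\omega_la$ to $\beta_l$. Optimality under these two moves gives

$$
\omega_l^2=\omega_{l-1}^2+\beta_{l-1}^2,\qquad\beta_{l-1}=\omega_l\beta_l.
$$

Thus all $\beta_l$ are positive, $\omega_1\le\|c\|^{1/L}$, and $\beta_l\le1$ for $l\ge2$.

If $\beta_1<\sqrt m\,\omega_1$, these relations bound the whole chain, and hence $\bar y$, in terms of $m$, $\|c\|$ and $L$. For larger $\bar y$ we therefore have $\beta_1\ge\sqrt m\,\omega_1$. With first-layer weights $\omega_1c/\|c\|$, the chain then has nonnegative pre-activations and defines a ReLU network that computes $h$. So the trained DNN has vanishing mean squared error, and $\|\theta\|^2$ is at most the least cost plus $o(1)$.

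Now take $\omega_l=\|W_l\|_F$ and $\beta_l=\|b_l\|$ from the trained DNN. Consider the output of layer $l$ over the training set, after the ReLU if $l<L$. Let $M_l$ be the norm of its mean, $V_l^2$ its total variance, and $R_l^2=M_l^2+V_l^2$. Along any subsequence on which these bounded quantities converge, (9) shows that their limits satisfy

$$
V_1\le\omega_1,\qquad R_1^2\le\omega_1^2+\beta_1^2,\qquad V_L=\|c\|,\qquad M_L=\bar y,
$$

$$
V_l\le\omega_lV_{l-1},\qquad R_l^2\le\omega_l^2R_{l-1}^2+2\omega_l\beta_lM_{l-1}+\beta_l^2\quad(l\ge2).\tag{17}
$$

Replace $\omega_1$ by $\bar\omega_1=\|c\|/\prod_{l\ge2}\omega_l\le\omega_1$, and $\beta_1$ by $(\omega_1^2+\beta_1^2-\bar\omega_1^2)^{1/2}$. This gives a chain of the same cost. For this chain, put $\bar V_l=\bar\omega_1\omega_2\cdots\omega_l$ and $\bar R_l^2=\bar M_l^2+\bar V_l^2$.

The barred quantities satisfy (17) with equality. Also $R_1\le\bar R_1$, and $V_l\ge\bar V_l$ because $V_L=\bar V_L$. Induction gives $R_l\le\bar R_l$ and $M_l\le\bar M_l$. The chain is therefore feasible, and so has least cost.

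Consequently $R_L=\bar R_L$, and $\beta_l>0$ for $l\ge2$. Reading (17) backwards forces $R_1=\bar R_1$ and $M_1=\bar M_1$, so $V_1=\bar\omega_1$. The equality $R_1^2=\omega_1^2+\beta_1^2$ means that the negative part of the first pre-activation vanishes in mean square. By (9), this gives $V_1=\omega_1$. Hence $\prod_l\omega_l=\|c\|$, which proves (16).

**Step 3. Condition (16) forces an additive output.**

Write $f_\theta(s,u)=g(Gs+Bu)$, where $g$ is $1$-Lipschitz and $(G,B)=W_1\prod_{l\ge2}\|W_l\|_F$. By (16), $\|G\|_F^2+\|B\|_F^2\le\|c\|^2+o(1)$. Put $z^{(t)}=Gs^{(t)}+Bu^{(t)}$. By (9) and (16),

$$
\frac1{2N^2}\sum_{t,t'}\Big[\|z^{(t)}-z^{(t')}\|^2-\big(g(z^{(t)})-g(z^{(t')})\big)^2\Big]=\|G\|_F^2+\|B\|_F^2-\|c\|^2+o(1)\le o(1).
$$

Every summand is nonnegative. By (R1), (R2) and (16), the pairs within one class $\mathcal T_s$ contribute $4^{-m}\|B\|_F^2+o(1)$. Thus $\|B\|_F\to0$, and averaging over $\mathcal T_s$ gives $g(Gs)=h(s)+o(1)$.

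Comparing patterns that differ only in feature $i$ shows that the $i$-th column of $G$ has norm at least $|c_i|-o(1)$. The bound on $\|G\|_F$ then makes this norm $|c_i|+o(1)$.

Let $s^*=\mathrm{sign}(c)$. Uniformly over $\xi\in[-1,1]^m$,

$$
g(G\xi)\ge h(s^*)-\sum_i|c_i|\,|s_i^*-\xi_i|-o(1)=h(\xi)-o(1).
$$

Comparison with $-s^*$ gives the matching upper bound. Finally, $|f_\theta(\xi,u)-g(G\xi)|\le\|Bu\|$, and $\mathbb E_u\|Bu\|\le\|B\|_F\to0$. The claim about $I^{(k)}$ follows from (3), since an additive function has no interaction of order two or more. ∎
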